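# Three-Approximate Nash Equilibria for Greedy Routing in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

In greedy routing, each device forwards a packet to a neighbor that is closer to the destination. Berger, Friedrich, Lenzner, Machaira and Ruff introduced a game in which $n$ agents in a metric space buy directed edges at price $\alpha$ in order to obtain greedy paths of low stretch. Exact Nash equilibria need not exist. Their main theorem gives a 5-approximate Nash equilibrium for every instance in the Euclidean plane, and this factor is tight for their $\Theta_8$-graph construction.

We lower the factor to 3. For every finite set of points in the Euclidean plane, we construct in polynomial time one network that is a 3-approximate Nash equilibrium for all $\alpha>0$. In it, every agent pays at most three times its smallest possible cost in any network. For general metric spaces, where the known factor is $\alpha+1$, we prove that approximate equilibria with factor $O(1+(\min\{\alpha,n\}\log n)^{1/5})$ always exist.

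## 1 Introduction

A communication network built by independent devices lasts only as long as its members are content with their links. Each link has a price, and each missing link may cause a detour. If packets are forwarded greedily, a missing link can also make a destination unreachable, since every hop must bring the packet closer to it.

Berger et al. [2] model this situation as a network creation game. They show that even five agents in the plane may have no stable network. The natural question is then how small the incentive to deviate can be made. Their answer is a classical geometric spanner, in which every agent buys an edge into each nonempty cone among eight fixed cones. Its weakness is that an agent may pay for five edges when one would let it reach everybody.

In this paper we adapt each agent's edges to the cheapest way in which that agent could reach all destinations. We show that, in the plane, each edge of such a cheapest solution can be replaced by at most three edges so that all stretches in the resulting network are at most 3.

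### 1.1 Model and Preliminaries

We use the model of [2]. The agents form a set $\mathcal P$ of $n\ge2$ distinct points with a metric $d$. A *strategy* of agent $u$ is a set $S_u\subseteq\mathcal P\setminus\{u\}$. A profile $\mathbf s=(S_u)_{u\in\mathcal P}$ defines the network $G(\mathbf s)$, which has a directed edge $(u,v)$ of length $d(u,v)$ for each $v\in S_u$.

A directed path ending in $t$ is *greedy* if the distance to $t$ strictly decreases with every edge. We write $\mathrm{stretch}_G(u,t)$ for the length of a shortest greedy path from $u$ to $t$ in $G$, divided by $d(u,t)$. If there is no such path, the stretch equals a large penalty $Z$. For an edge price $\alpha>0$, the cost of $u$ is
$$c_u(\mathbf s)=\alpha|S_u|+\sum_{t\ne u}\mathrm{stretch}_{G(\mathbf s)}(u,t).$$
The sum is the *stretch cost* of $u$. The *social cost* is $\sum_u c_u(\mathbf s)$.

A profile $\mathbf s$ is a *$\beta$-approximate Nash equilibrium* ($\beta$-NE) if $c_u(\mathbf s)\le\beta\,c_u(S'_u,\mathbf s_{-u})$ for every agent $u$ and every strategy $S'_u$. Here $\mathbf s_{-u}$ denotes the strategies of the other agents. A strategy that minimizes $c_u(\cdot,\mathbf s_{-u})$ is a *best response*.

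Following Lenzner and Machaira [13], we call $W\subseteq\mathcal P\setminus\{u\}$ a *greedy routing set* of $u$ if for every $t\neq u$ some $w\in W$ satisfies $d(w,t)<d(u,t)$. Let $\phi(u)$ be the smallest size of such a set. Then $1\le\phi(u)\le n-1$.

### 1.2 Discussion of the Model Assumptions

**The Penalty.** In [2], $Z$ is arbitrarily large. Throughout, we only need $Z>(\alpha+1)(n-1)$. The right-hand side is the cost of buying all edges, so every best response has greedy paths to all nodes. We also get the lower bound against which we measure our networks.

**Lemma 1.1.** *In any metric, every profile $\mathbf s$ and every agent $u$ satisfy $c_u(\mathbf s)\ge\alpha\phi(u)+n-1$.*

*Proof.* If $u$ lacks a greedy path to some node, then $c_u(\mathbf s)\ge Z>\alpha\phi(u)+n-1$. Otherwise $S_u$ is a greedy routing set, and each of the $n-1$ stretches is at least 1. ∎

**Computation.** Our running times count arithmetic operations and comparisons on real numbers.

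### 1.3 Related Work

The study of network creation games goes back to Fabrikant et al. [8]. Geometric versions with shortest-path routing were analyzed by Moscibroda, Schmid and Wattenhofer [14], Bilò et al. [3], and Friedemann et al. [9].

For the present game, Berger et al. prove that the $\Theta_8$-graph is a 5-NE in the plane [2, Theorem 4.5]. They also give instances in which the $\Theta_k$-graph is not a $(\lceil k/2\rceil+1-\varepsilon)$-NE [2, Theorem 4.6], so no $k\ge7$ gives a better worst-case factor. For $k=6$, the worst-case stretch is 5 even along unrestricted directed paths [5]. In general metrics, the complete network is an $(\alpha+1)$-NE [2, Theorem 5.2]. To our knowledge, the factors 5 and $\alpha+1$ have not been improved.

Gulyás et al. [10] and Lenzner and Machaira [13] study games in which agents want greedy paths but do not pay for their lengths. With directed edges, minimum greedy routing sets then form an equilibrium [13]. Finding these sets is a set cover problem, which also arises in nearest neighbor search [7, 11]. These results do not give equilibria for the cost function considered here.

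We use several known ideas.

- Comparing the number of edges bought with the number needed for greedy routing is the approach of [2], where the latter number is bounded from below by one or two.
- The induction in Lemma 2.1 is the standard argument for cone-based spanners [15, 16].
- The nearest-first selection in Lemma 2.3 appears, with differently shaped regions, in Bose et al. [4].
- Lemma 3.1 is a birthday-type variant of random shortcutting, which goes back to Ullman and Yannakakis [17].
- Lemma 3.2 uses the analysis of add moves in local search for facility location [1]. Lenzner [12] applied such local search arguments to network creation.

### 1.4 Our Contribution

Our main result is that every instance in the Euclidean plane has a 3-NE that can be computed in polynomial time (Theorem 2.5). The network does not depend on $\alpha$, has out-degree at most 9, and has social cost at most three times the optimum. The main new ingredient is a covering lemma for half-planes (Lemma 2.4).

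The improvement concerns the guarantee over all edge prices. For $\alpha=o(n)$, the factor $1+o(1)$ already follows from [2, Theorem 4.4]. We show that 3 is tight for our construction (Theorem 2.6), but we do not prove that it is optimal for the game.

For general metrics we obtain a factor that grows with the fifth root of $\min\{\alpha,n\}\ln n$ (Theorem 3.3). It is smaller than $\alpha+1$ once $\alpha$ exceeds a sufficiently large constant multiple of $(\ln n)^{1/4}$. Table 1 compares the bounds.

**Table 1.** Factors $\beta$ for which every instance has a $\beta$-NE.

| | Euclidean plane | General metrics |
|---|---|---|
| Berger et al. [2] | $5$ | $\alpha+1$ |
| This paper | $3$ | $15\max\{1,(\min\{\alpha,n\}\ln n)^{1/5}\}$ |

## 2 Euclidean Metrics

In this section $\mathcal P\subset\mathbb R^2$ and $d$ is the Euclidean distance. Fix an agent $u$ and a number $\sigma\ge1$. For nodes $w,t\ne u$, we say that $w$ *$\sigma$-serves* $t$ (for $u$) if
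$$d(u,w)+\sigma\,d(w,t)\le\sigma\,d(u,t).\tag{1}$$
Every node $\sigma$-serves itself, and (1) implies $d(w,t)<d(u,t)$. For $\sigma=3$ we simply say that $w$ *serves* $t$. This local condition controls the stretch of the whole network.

**Lemma 2.1.** *Suppose that, for every agent $u$, each node $t\neq u$ is served by a node of $S_u$. Then $G(\mathbf s)$ has a greedy path of stretch at most 3 between every ordered pair of distinct nodes.*

*Proof.* Fix $t$ and use induction over the nodes $u\neq t$ in order of their distance to $t$. Let $w\in S_u$ serve $t$. If $w=t$, the edge $(u,t)$ suffices. Otherwise $d(w,t)<d(u,t)$, so $w$ has a greedy path to $t$ of length at most $3d(w,t)$. Prepending $(u,w)$ gives a greedy path, whose length is at most $3d(u,t)$ by (1). ∎

From now on, place $u$ at the origin and write $r_t=d(u,t)$. Let $\delta=\arcsin\frac13\approx19.47^\circ$. We will use
$$\cos\delta=\tfrac{2\sqrt2}{3}>0.94,\qquad\cos2\delta=\tfrac79,\qquad\cos3\delta=\tfrac59\cos\delta<0.53,\qquad3\delta<\tfrac\pi2 .$$

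**Lemma 2.2.** *Node $w$ serves node $t$ if*
$$\cos\angle wut\ \ge\ \frac13+\frac49\cdot\frac{r_w}{r_t}.\tag{2}$$
*In particular, $w$ serves $t$ if $r_w\le r_t$ and $\angle wut\le2\delta$.*

*Proof.* By the law of cosines and (2),
$$9\,d(w,t)^2\le9r_t^2+9r_w^2-6r_wr_t-8r_w^2=(3r_t-r_w)^2 .$$
Inequality (2) also forces $r_w\le\frac32r_t$. We may therefore take square roots, which gives (1) with $\sigma=3$. The second claim follows from $\cos2\delta=\frac13+\frac49$. ∎

**Lemma 2.3.** *For every agent $u$, there are at most nine nodes that together serve all nodes other than $u$.*

*Proof.* While some node is not served by a selected node, select such a node nearest to $u$. The nodes are selected in order of nondecreasing distance. By Lemma 2.2, any two of them form an angle greater than $2\delta$ at $u$. We have $2\delta>\pi/5$, since $\cos(\pi/5)>0.8>\frac79$. Among any ten directions, two form an angle of at most $\pi/5$. Hence at most nine nodes are selected. ∎

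Nine edges are affordable if $\phi(u)\ge3$. For the remaining agents we need a sharper bound. An edge $(u,v)$ can start a greedy path only to nodes in one open half-plane. We show that three nodes are enough to serve all of them.

**Lemma 2.4.** *Let $v\ne u$ be a node and let $Q=\{t\in\mathcal P: d(v,t)<d(u,t)\}$. There are at most three nodes of $Q$ that together serve all of $Q$. They can be found in $O(n)$ time.*

*Proof.* Rotate and scale so that $v=(2,0)$. Then $Q$ consists of the nodes whose first coordinate exceeds 1. In polar coordinates $(r_t,\theta_t)$, every $t\in Q$ satisfies
$$|\theta_t|<\frac\pi2\qquad\text{and}\qquad\cos\theta_t>\frac1{r_t}.\tag{3}$$

We use the following fact twice.

$(\ast)$ *Let $F$ be a linear combination of $\sin$ and $\cos$, and let $x_0<x_1<x_0+\pi$. If $F(x_0)\ge\frac13$ and $F(x_1)\ge\frac13$, then $F\ge\frac13$ on $[x_0,x_1]$.*

To see this, write
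$$F(x)=\frac{\sin(x_1-x)}{\sin(x_1-x_0)}F(x_0)+\frac{\sin(x-x_0)}{\sin(x_1-x_0)}F(x_1).$$
For $x\in[x_0,x_1]$ both coefficients are nonnegative. Their sum is at least 1, because $\sin a+\sin b\ge\sin(a+b)$ for $a,b\in[0,\pi]$.

Partition $Q$ into five sets:
$$\begin{aligned}
M&=\{t\in Q:|\theta_t|\le\delta\},\\
A^\pm&=\{t\in Q:\pm\theta_t>\delta,\ \ r_t\cos(|\theta_t|+2\delta)>1\},\\
B^\pm&=\{t\in Q:\pm\theta_t>\delta,\ \ r_t\cos(|\theta_t|+2\delta)\le1\}.
\end{aligned}$$
We use one node for $M\cup A^+\cup A^-$, and at most one node for each of $B^+$ and $B^-$.

**Step 1: A node $m\in M$ that serves $M$.** The set $M$ contains $v$. If some node of $M$ has distance at most $\frac32$ from $u$, let $m$ be a node of $M$ nearest to $u$. Any two nodes of $M$ form an angle of at most $2\delta$ at $u$, so $m$ serves $M$ by Lemma 2.2.

Otherwise let $m=v$. Every $t\in M$ then has $r_t>\frac32$, and
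$$\frac13+\frac49\cdot\frac2{r_t}<\frac{25}{27}<\cos\delta\le\cos\theta_t .$$
So (2) holds, and again $m$ serves $M$.

**Step 2: The node $m$ also serves $A^+$ and $A^-$.** By reflection in the first coordinate axis, it suffices to consider $t\in A^+$. Since $\cos(\theta_t+2\delta)>0$, we have $\delta<\theta_t<\frac\pi2-2\delta$. Let
$$F(x)=\cos(x-\theta_m)-\tfrac49\,r_m\cos(x+2\delta).$$
At the right endpoint, $F(\frac\pi2-2\delta)=\sin(2\delta+\theta_m)\ge\frac13$, because $\delta\le2\delta+\theta_m\le3\delta<\frac\pi2$.

At the left endpoint we distinguish the two choices of $m$. If $r_m\le\frac32$, then
$$F(\delta)\ge\cos2\delta-\tfrac23\cos3\delta>\tfrac13 .$$
If $m=v$, then
$$F(\delta)=\cos\delta-\tfrac89\cos3\delta=\tfrac{41}{81}\cos\delta>\tfrac13 .$$
Thus $F(\theta_t)\ge\frac13$ by $(\ast)$. With the definition of $A^+$, this gives
$$\cos(\theta_t-\theta_m)\ge\frac13+\frac49\,r_m\cos(\theta_t+2\delta)>\frac13+\frac49\cdot\frac{r_m}{r_t}.$$
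Hence $m$ serves $t$.

**Step 3: One node serves $B^+$.** Suppose that $B^+\neq\emptyset$. Let $b$ be a node of $B^+$ nearest to $u$, and let $t\in B^+$. By (3) and the definition of $B^+$,
$$\cos\theta_b>\frac1{r_b}\ge\frac1{r_t}\ge\cos(\theta_t+2\delta).$$
Both angles lie in $(0,\pi)$, so $\theta_b<\theta_t+2\delta$. If also $\theta_t\le\theta_b+2\delta$, then $\angle but\le2\delta$, and $b$ serves $t$ by Lemma 2.2.

In the remaining case, $\theta_b+2\delta<\theta_t<\frac\pi2$. Now let
$$F(x)=\cos(x-\theta_b)-\tfrac49\,r_b\cos x .$$
Since $b\in B^+$, we have $F(\theta_b+2\delta)\ge\frac79-\frac49=\frac13$ and $F(\frac\pi2)=\sin\theta_b>\frac13$. By $(\ast)$ and (3),
$$\cos(\theta_t-\theta_b)\ge\frac13+\frac49\,r_b\cos\theta_t>\frac13+\frac49\cdot\frac{r_b}{r_t}.$$
So $b$ serves $t$ in this case too.

The set $B^-$ is handled by reflection. Each of the three nodes is found by one scan of $\mathcal P$. ∎

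**Approximate Equilibria.** We can now prove the main result.

**Theorem 2.5.** *For every set $\mathcal P$ of $n\ge2$ points in the Euclidean plane, one can compute in $O(n^4)$ time a profile $\mathbf s$, independent of $\alpha$, such that*

1. *every agent $u$ buys at most $\min\{3\phi(u),9\}$ edges, and*
2. *every ordered pair of distinct nodes has a greedy path of stretch at most 3.*

*For every $\alpha>0$, every agent $u$ and every profile $\mathbf s'$, we have $c_u(\mathbf s)\le3\,c_u(\mathbf s')$. In particular, $\mathbf s$ is a 3-NE, and its social cost is at most three times the optimum.*

*Proof.* For each agent $u$, test all sets of one or two nodes for being a greedy routing set. This takes $O(n^3)$ time per agent.

If $\phi(u)\le2$, let $W$ be a minimum greedy routing set. Apply Lemma 2.4 to each $v\in W$, and let $S_u$ be the union of the resulting sets. Every node $t\ne u$ lies in the set $Q$ of some $v\in W$, so it is served by a node of $S_u$. Moreover, $|S_u|\le3\phi(u)\le 6$.

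If $\phi(u)\ge3$, let $S_u$ be the set from Lemma 2.3, which is found in $O(n)$ time. Then $|S_u|\le9\le3\phi(u)$.

This proves the first property, and Lemma 2.1 gives the second. Together with Lemma 1.1, they imply
$$c_u(\mathbf s)\le3\alpha\phi(u)+3(n-1)\le3\,c_u(\mathbf s')$$
for every profile $\mathbf s'$. Taking $\mathbf s'=(S_u',\mathbf s_{-u})$ shows that $\mathbf s$ is a 3-NE. Taking a social optimum and summing over $u$ bounds the social cost. ∎

Since $\mathbf s'$ is arbitrary, no agent can gain more than a factor of 3 even if a whole coalition deviates with it.

Next we show that our analysis is tight, and that no other choice of $\sigma$ in (1) lowers the number of edges in Lemma 2.4.

**Theorem 2.6.** *For every $\sigma\ge1$, there is a planar instance with an agent $u$ such that $\phi(u)=1$ and at least three nodes are needed to $\sigma$-serve all nodes other than $u$. For $\sigma<3$, there is such an instance in which at least four are needed. Furthermore, for every $\varepsilon>0$ there are a planar instance and an edge price for which the profile constructed in Theorem 2.5 is not a $(3-\varepsilon)$-NE.*

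*Proof.* Take $u=(0,0)$, $v=(1,0)$ and $t_\pm=(1,\pm\sigma)$. Then $\{v\}$ is a greedy routing set of $u$. The node $v$ does not $\sigma$-serve $t_\pm$, since $1+\sigma^2>\sigma\sqrt{1+\sigma^2}$. The node $t_+$ is no closer than $u$ to $v$ or to $t_-$, and the symmetric statement holds for $t_-$. So each of the three nodes is $\sigma$-served only by itself.

Now let $\sigma<3$. Take $u=(0,0)$, $v=(1.9,0)$, $w_\pm=(1,\pm\tan\delta)$ and $t_\pm=(1,\pm Y)$ for a large $Y$. Again $\{v\}$ is a greedy routing set of $u$. We check that each of the four nodes $w_\pm,t_\pm$ is $\sigma$-served only by itself.

- Each such node $t$ is equidistant from $u$ and $(2,0)$. Hence $d(u,t)-d(v,t)\le0.1<d(u,v)/\sigma$, and $v$ does not $\sigma$-serve $t$.
- We have $d(w_+,w_-)=\frac23d(u,w_+)$. So these two nodes $\sigma$-serve each other only if $1+\frac23\sigma\le\sigma$, which fails for $\sigma<3$.
- As $Y\to\infty$, the difference $d(u,t_+)-d(w_+,t_+)$ tends to $\tan\delta=\frac13d(u,w_+)$, which is less than $d(u,w_+)/\sigma$. Thus $w_+$ does not $\sigma$-serve $t_+$ for large $Y$. Neither does $w_-$, which is equally far from $u$ and farther from $t_+$. The case of $t_-$ is symmetric.
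- For large $Y$, neither $t_+$ nor $t_-$ is closer than $u$ to any other node.

For the last claim, use the first instance with $\sigma=3$. In our profile, $u$ buys all three edges and pays $3\alpha+3$. If $u$ keeps only $(u,v)$, it reaches $t_\pm$ along the greedy paths of $v$, with stretch at most $(1+9)/\sqrt{10}<4$. Its cost is then at most $\alpha+9$. The ratio $(3\alpha+3)/(\alpha+9)$ tends to 3 as $\alpha\to\infty$. ∎

## 3 General Metrics

Lemma 2.4 relies on the geometry of the plane, so for arbitrary metrics we proceed differently. We first reduce the stretch with random edges. Then we let the agents add any edge that is worth much more than its price. Throughout this section, let $N=n-1$.

**Lemma 3.1.** *Let $W_u$ be a greedy routing set of $u$ for every agent $u$. Let $R\ge1$ be an integer and put $\ell=\lceil\sqrt{3N\ln n/R}\,\rceil$. Suppose that each agent $u$ buys edges to $W_u$ and to $R$ nodes drawn independently and uniformly from $\mathcal P\setminus\{u\}$. With probability at least $1-1/n$, every ordered pair of distinct nodes has a greedy path of stretch at most $4\ell$.*

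*Proof.* Fix a pair $(u,t)$. Before drawing the random nodes, fix a greedy path from $u$ to $t$ that uses only edges given by the sets $W_x$. Such a path exists because every node $x\ne t$ has a node in $W_x$ that is strictly closer to $t$.

If this path has fewer than $2\ell$ nodes, we keep it. Otherwise its first $\ell$ nodes and its last $\ell$ nodes are disjoint. The probability that no random edge leads from the former to the latter is
$$(1-\ell/N)^{R\ell}\le e^{-R\ell^2/N}\le n^{-3}.$$
If such an edge exists, we use it to skip the part of the path between its endpoints. The result is still greedy and has at most $2\ell$ nodes.

By a union bound, with probability at least $1-1/n$ all pairs have greedy paths with fewer than $2\ell$ edges. Every edge $(x,y)$ of a greedy path from $u$ to $t$ has length at most $d(x,t)+d(y,t)\le2d(u,t)$. So the stretch is at most $4\ell$. ∎

**Lemma 3.2.** *Let $\mathbf s^0=(S^0_u)_{u\in\mathcal P}$ be a profile in which all ordered pairs of distinct nodes have greedy paths of stretch at most $\sigma$, and let $\tau\ge1$. One can compute in polynomial time a profile $\mathbf s$ in which every agent $u$ satisfies*
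$$c_u(\mathbf s)\le\alpha|S^0_u|+\frac{\sigma N}{\tau}+\tau\,c_u^*,$$
*where $c_u^*$ is the cost of a best response of $u$ to $\mathbf s_{-u}$.*

*Proof.* Start from $\mathbf s^0$. While some agent can lower its own stretch cost by more than $\tau\alpha$ by adding one edge, let it add that edge. There are at most $n(n-1)$ steps. Each takes polynomial time, since shortest greedy paths to $t$ are shortest paths along the edges that strictly decrease the distance to $t$. Let $\mathbf s$ be the final profile and let $G=G(\mathbf s)$.

Adding edges preserves all greedy paths, so no stretch ever increases. The initial stretch cost of $u$ is at most $\sigma N$. Hence $u$ adds at most $\sigma N/(\tau\alpha)$ edges, and its edges cost at most $\alpha|S_u^0|+\sigma N/\tau$ in total.

It remains to bound the final stretch cost of $u$. Let $S^*$ be a best response to $\mathbf s_{-u}$, and let $G^*=G(S^*,\mathbf s_{-u})$. For each $t\neq u$, fix a shortest greedy path from $u$ to $t$ in $G^*$. For $v\in S^*$, let $T_v$ be the set of targets whose path starts with $(u,v)$. Let $G_v$ be $G$ with the edge $(u,v)$ added, if it is not already present.

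A greedy path never returns to $u$, so the paths to the nodes of $T_v$ also exist in $G_v$. Moreover, no stretch is larger in $G_v$ than in $G$. Therefore
$$\sum_{t\in T_v}\big(\mathrm{stretch}_G(u,t)-\mathrm{stretch}_{G^*}(u,t)\big)\le\sum_{t\ne u}\big(\mathrm{stretch}_G(u,t)-\mathrm{stretch}_{G_v}(u,t)\big)\le\tau\alpha,$$
where the last inequality holds because the process has stopped. Summing over $v\in S^*$ gives
$$\sum_{t\ne u}\mathrm{stretch}_G(u,t)\le\sum_{t\ne u}\mathrm{stretch}_{G^*}(u,t)+\tau\alpha|S^*|\le\tau\,c_u^* .$$
Adding the cost of the edges proves the lemma. ∎

**Approximate Equilibria.** We now balance the number of random edges against the threshold $\tau$.

**Theorem 3.3.** *Consider an instance with $n\ge2$ agents in any metric space and with edge price $\alpha>0$. Let*
$$\tau=\max\big\{1,\ (\min\{\alpha,n\}\ln n)^{1/5}\big\}.$$
*Then the instance has a $15\tau$-NE. Moreover, a $(15\tau+\ln n)$-NE can be computed in expected polynomial time.*

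*Proof.* Suppose that we have greedy routing sets with $|W_u|\le\rho\,\phi(u)$ for all $u$. Put $\mu=\min\{\alpha,n\}$ and $R=\lceil\tau N/\mu\rceil$. Since $\mu\ln n\le\tau^5$, Lemma 3.1 gives a profile $\mathbf s^0$ with $|S_u^0|\le\rho\,\phi(u)+R$ and with greedy paths of stretch at most
$$4\Big(1+\sqrt{3\mu\ln n/\tau}\Big)\le4(1+\sqrt3)\,\tau^2\le11\tau^2 .$$
Apply Lemma 3.2 with $\sigma=11\tau^2$. The resulting profile satisfies
$$c_u(\mathbf s)\le\rho\,\alpha\phi(u)+\alpha R+11\tau N+\tau c_u^* .$$

By Lemma 1.1, $c_u^*\ge\alpha\phi(u)+N\ge\alpha+N$. We also have $\alpha N\le\mu(\alpha+N)$, so
$$\alpha R\le\alpha+\frac{\tau\alpha N}{\mu}\le(1+\tau)\,c_u^* .$$
Altogether,
$$c_u(\mathbf s)\le(\rho+1+13\tau)\,c_u^*\le(15\tau+\rho-1)\,c_u^* .$$

Minimum greedy routing sets give $\rho=1$, which proves the first claim.

Finding a minimum greedy routing set of $u$ is a set cover problem on $N$ elements, in which node $w$ covers the nodes $t$ with $d(w,t)<d(u,t)$. The greedy set cover algorithm runs in polynomial time and returns a cover of size at most $1+\ln N$ times the minimum [6]. So we can achieve $\rho=1+\ln n$. Finally, the random choice in Lemma 3.1 succeeds with probability at least $\frac12$, and success can be checked in polynomial time. Repeating it until it succeeds proves the second claim. ∎

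## 4 Conclusion

Adapting each agent's edges to its minimum greedy routing set lowers the approximation factor in the Euclidean plane from 5 to 3. The best possible factor remains open. It is greater than 1, since some planar instance has no exact equilibrium [2, Theorem 4.1]. Theorem 2.6 shows that requiring (1) for a fixed $\sigma$ at every agent cannot give a factor below 3. Further progress could come from charging detours over several hops, or from using the fact that agents pay only for the sum of their stretches.

For general metrics, our bound is $O((n\log n)^{1/5})$ for every edge price. We do not know whether a constant factor is possible there.

## References

[1] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.* 33(3), 2004.

[2] J. Berger, T. Friedrich, P. Lenzner, P. Machaira, J. Ruff. Strategic network creation for enabling greedy routing. *AAAI*, 2025. Theorem numbers refer to the full version, arXiv:2403.15307.

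[3] D. Bilò, T. Friedrich, P. Lenzner, A. Melnichenko. Geometric network creation games. *SPAA*, 2019.

[4] P. Bose, P. Carmi, M. Couture, M. Smid, D. Xu. On a family of strong geometric spanners that admit local routing strategies. arXiv:cs/0702117, 2007.

[5] P. Bose, J.-L. De Carufel, D. Hill, J. Stuart. The spanning ratio of the directed $\Theta_6$-graph is 5. *SoCG*, 2026. arXiv:2603.09048.

[6] V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.* 4(3), 1979.

[7] A. Conway, L. Dhulipala, M. Farach-Colton, R. Johnson, B. Landrum, C. Musco, Y. Shechter, T. Suel, R. Wen. Efficiently constructing sparse navigable graphs. arXiv:2507.13296, 2025.

[8] A. Fabrikant, A. Luthra, E. Maneva, C. H. Papadimitriou, S. Shenker. On a network creation game. *PODC*, 2003.

[9] W. Friedemann, T. Friedrich, H. Gawendowicz, P. Lenzner, A. Melnichenko, J. Peters, D. Stephan, M. Vaichenker. Efficiency and stability in Euclidean network design. *SPAA*, 2021.

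[10] A. Gulyás, J. Bíró, A. Kőrösi, G. Rétvári, D. Krioukov. Navigable networks as Nash equilibria of navigation games. *Nature Communications* 6, 2015.

[11] S. Khanna, A. Padaki, E. Waingarten. Sparse navigable graphs for nearest neighbor search: algorithms and hardness. arXiv:2507.14060, 2025.

[12] P. Lenzner. Greedy selfish network creation. *WINE*, 2012.

[13] P. Lenzner, P. Machaira. Greedy routing reachability games. arXiv:2601.23126, 2026.

[14] T. Moscibroda, S. Schmid, R. Wattenhofer. On the topologies formed by selfish peers. *PODC*, 2006.

[15] G. Narasimhan, M. Smid. *Geometric Spanner Networks*. Cambridge University Press, 2007.

[16] J. Ruppert, R. Seidel. Approximating the $d$-dimensional complete Euclidean graph. *CCCG*, 1991.

[17] J. D. Ullman, M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM J. Comput.* 20(1), 1991.
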